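# Sharp error exponent of the Coulomb gas method for quantum transport in chaotic cavities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the Coulomb gas method gives the joint Laplace transform of linear transport statistics in a chaotic cavity with two ideal leads of $N$ channels each, for $\beta=1,2,4$. For statistics of class $C^r$ with $r>1$, the energy and entropy of the equilibrium density give the logarithm of the transform up to $O(N^{1/r}\log N)$, whatever the phase of the gas. We construct examples showing that the exponent $1/r$ cannot be lowered. For polynomial statistics of degree $d$ the error is $O(d\log N)$, provided that $d$ and the size of the potential are at most a fixed power of $N$. This covers conductance and shot noise throughout their phase diagram, critical lines included.

## Introduction

Transport through a chaotic cavity with two ideal leads, each carrying $N$ open channels, is described by the transmission eigenvalues $\lambda_1,\dots,\lambda_N\in[0,1]$. Random matrix theory [1] assigns them a joint density proportional to
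$$
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i\lambda_i^{\kappa-1},\qquad \kappa=\beta/2,\quad \beta\in\{1,2,4\}. \tag{1}
$$
The conductance $G=N^{-1}\sum\lambda_i$, the shot noise $P=N^{-1}\sum\lambda_i(1-\lambda_i)$ and the higher cumulants of the transferred charge are linear statistics of these eigenvalues. The joint Laplace transform of finitely many linear statistics has the form
$$
\hat{\mathcal P}_N[V]=\Big\langle e^{-\kappa N\sum_iV(\lambda_i)}\Big\rangle, \tag{2}
$$
where the real potential $V$ depends linearly on the Laplace variables. For $(G,P)$ it is $V=(s+w)\lambda-w\lambda^2$.

The Coulomb gas method approximates $\log\hat{\mathcal P}_N[V]$ by $-\kappa N^2J[V]$, where $J$ is a minimal electrostatic energy. Vivo, Majumdar and Bohigas [2] applied it to $G$ and $P$ separately. Cunden, Facchi and Vivo [3] solved the joint problem. They found five phases, separated by lines where the gas leaves a wall, splits, or grows a second component. Their formula is an equivalence on the logarithmic scale. We ask how far it can be sharpened if it is to hold in every phase and for general observables.

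The expected next term is Dyson's entropy [4], which Grabsch and Texier [5] evaluated for the conductance. Rigorous expansions are known under hypotheses on the equilibrium measure. For analytic potentials away from criticality they reach order one or beyond [6–8]. For sufficiently smooth potentials there are comparable results in the regular one-cut case [9,10]. Leblé and Serfaty [11] obtain a remainder $o(N)$ under weaker conditions on the support and the density. Without such conditions, the classical estimate is $O(N\log N)$ [12], which does not resolve the entropy.

Here we assume nothing about the equilibrium measure. For $C^r$ potentials with $r>1$, we find the exact exponent of the worst-case error. To our knowledge neither the upper nor the lower bound was known.

## Summary of results

Write
$$
U^\mu(z)=-\int\log|z-x|\,\mathrm d\mu(x),\qquad I(\mu)=\int U^\mu\,\mathrm d\mu,
$$
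and let $\|\cdot\|$ be the supremum norm on $[0,1]$. Let $\rho^\star_V$ minimize $I(\rho)+\int V\rho$ among probability measures on $[0,1]$. For $V=0$ it is the arcsine law $\rho_{\rm as}=1/(\pi\sqrt{\lambda(1-\lambda)})$. Set
$$
J[V]=I(\rho^\star_V)+\int V\rho^\star_V-\log4,\qquad S[V]=\int\rho^\star_V\log(\pi\lambda\rho^\star_V)\,\mathrm d\lambda,
$$
and define the error $R_N$ by
$$
\log\hat{\mathcal P}_N[V]=-\kappa N^2J[V]+(\kappa-1)NS[V]+R_N[V]. \tag{3}
$$
Throughout, $\beta\in\{1,2,4\}$. We write $C^r$ for $C^r[0,1]$, a Hölder space when $r$ is not an integer.

**Theorem 1.** *Let $r>1$ and $\|V\|_{C^r}\le K$. Then $\rho^\star_V$ has a density, $S[V]$ is finite, and*
$$
|R_N[V]|\le C(r,K)\,N^{1/r}\log N\qquad(N\ge2).
$$

**Theorem 2.** *Let $r>1$.*

*(a) There are $K,c>0$ such that, for all large $N$,*
$$
\sup_{\|V\|_{C^r}\le K}|R_N[V]|\ge cN^{1/r}.
$$

*(b) For every positive sequence $\varepsilon_N\to0$ there is a single $V\in C^r$ such that $|R_N[V]|\ge\varepsilon_NN^{1/r}$ along one sequence $N\to\infty$, while $|R_N[V]|\le N^{o(1)}$ along another.*

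Take $\varepsilon_N=1/\log N$ in (b). The error is then not $O(N^\alpha)$ for any $\alpha<1/r$. Nor is it asymptotic to any $cN^\alpha(\log N)^\gamma$, so (3) has no third term of that form.

Theorem 1 rests on a bound for polynomials that is uniform in both the degree and the coefficients.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $N,d\ge1$ and every real polynomial $V$ of degree at most $d$,*
$$
|R_N[V]|\le C\,d\,\log(N+d+\|V\|).
$$

For $d=2$, the first two terms of (3) thus give the transform of [3] up to a bounded power of $N+2+|s|+|w|$, on the whole $(s,w)$ plane.

For $\beta=2$ the order $d\log N$ is attained. Let $V$ be a large multiple of the square of a polynomial of degree $d/2$ whose zeros are simple and lie in $(0,1)$. Then [8, Corollary 1.2] and Selberg's integral give $R_N[V]=(\frac14-\frac d{24})\log N+O(1)$.

We prove Theorem 3 first, then Theorem 1, and finally Theorem 2.

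## The Coulomb gas

For a continuous $Q$ and an integer $n\ge1$, put
$$
Z_{\beta,n}(Q)=\frac1{n!}\int_{[0,1]^n}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i\lambda_i^{\kappa-1}e^{-\kappa Q(\lambda_i)}\,\mathrm d\lambda_i .
$$
Let $E_n(Q)$ be the minimum of $I(\mu)+\int Q\,\mathrm d\mu$ over positive measures of mass $n$ on $[0,1]$, and let $\mu$ be the minimizer.

Until Theorem 3 is proved, $Q$ is a polynomial of degree at most $d$ and $M=n+d+\|Q\|$. The letter $C$ denotes absolute constants.

The potential $U^\mu$ is continuous. For a suitable constant $\ell$, the function $\zeta=2U^\mu+Q-\ell$ is nonnegative on $[0,1]$ and vanishes on the support of $\mu$ [13].

Let $W(z)=\int(z-x)^{-1}\mathrm d\mu(x)$ and $Y(z)=z(1-z)Q'(z)$. Stationarity under $x\mapsto x+\epsilon x(1-x)/(z-x)$, for $z>1$, gives the usual algebraic equation (compare [14]):
$$
z(z-1)\big(W-\tfrac12Q'\big)^2=\Pi(z):=n^2+\tfrac14z(z-1)Q'(z)^2+\int\frac{Y(z)-Y(x)}{z-x}\,\mathrm d\mu(x). \tag{4}
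$$
The real polynomial $\Pi$ has degree at most $2d$, and $\|\Pi\|\le M^C$ by Markov's inequality. By Stieltjes inversion, $\mu$ has the density
$$
\rho=\sqrt{\max(\Pi,0)}\;\rho_{\rm as}\le M^C\rho_{\rm as}.
$$
In particular $\int\rho^{3/2}\le M^C$. Where $\rho>0$ we set
$$
f=\log(\lambda\rho)=\tfrac12\log g,\qquad g(z)=\frac{z\,\Pi(z)}{\pi^2(1-z)}. \tag{5}
$$
The rational function $g$ is nonconstant and has degree at most $2d+1$.

Define
$$
\delta_{\beta,n}(Q)=\log Z_{\beta,n}(Q)+\kappa E_n(Q)-(\kappa-1)\int f\,\mathrm d\mu-c_\beta n, \tag{6}
$$
with $c_1=\frac12\log(4e)$, $c_2=\log(2\pi)$ and $c_4=\log(8\pi^2/e)$. Then
$$
R_N[V]=\delta_{\beta,N}(NV)-\delta_{\beta,N}(0).
$$

We need three estimates for the unperturbed ensemble (1) with $p$ eigenvalues $t_1,\dots,t_p$. They are proved in the Appendix. With $\omega(t)=\frac2\pi\arcsin\sqrt t$,
$$
|\delta_{\beta,p}(0)|\le C\log 2p,\qquad \Big|\Big\langle\sum_i\log\frac{t_i}{1-t_i}\Big\rangle\Big|\le C\log2p, \tag{7}
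$$
$$
\big|\langle\#\{i:t_i\le t\}\rangle-p\,\omega(t)\big|\le C\qquad(0\le t\le 1). \tag{8}
$$
Theorem 3 therefore reduces to the bound $|\delta_{\beta,n}(Q)|\le Cd\log M$.

Two standard electrostatic facts will be used. First, for $\xi=\sum_i\delta_{\lambda_i}-\mu$, let $\mathcal W(\xi)$ be the energy $I(\xi)$ with the self-interaction of each atom omitted. Expanding it gives the splitting formula [15]
$$
-\sum_{i\ne j}\log|\lambda_i-\lambda_j|+\sum_iQ(\lambda_i)=E_n(Q)+\mathcal W(\xi)+\sum_i\zeta(\lambda_i). \tag{9}
$$
Second, let $\mathbb H$ be the upper half-plane and $D(h)=\pi^{-1}\int_{\mathbb H}|\nabla h|^2$. Let $\eta$ be a difference of two positive measures on $[0,1]$ with equal mass and finite energy. Green's formula and the Cauchy–Schwarz inequality give
$$
D(U^\eta)=I(\eta),\qquad \Big(\int h\,\mathrm d\eta\Big)^2\le I(\eta)D(h) \tag{10}
$$
for every $h$ continuous on $\overline{\mathbb H}$ with $D(h)<\infty$.

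## Lower bound on the partition function

We show that, in any phase, the gas can be cut into $O(d)$ conformal copies of an unperturbed cavity and $O(d)$ leftover charges. Gluing neutral pieces is familiar from the screening method [15]. Here a conformal change of variable makes each piece exactly solvable.

*Strips.* On $\overline{\mathbb H}$ consider
$$
\Phi(z)=n+\frac{\mathrm i}{\pi}\Big(\int\log(z-x)\,\mathrm d\mu(x)-\frac{Q(z)-\ell}{2}\Big).
$$
This function is continuous, holomorphic in $\mathbb H$, and tends to infinity with $z$. It satisfies
$$
\Phi'(z)^2=\frac{\Pi(z)}{\pi^2z(1-z)},\qquad \Phi(x)=\mu((-\infty,x])-\frac{\mathrm i\,\zeta(x)}{2\pi}\quad(x\in\mathbb R).
$$
Call *exceptional* the levels $0$ and $n$, and the values of $\operatorname{Re}\Phi$ at the zeros of $\Pi$ in $\overline{\mathbb H}$. There are at most $2d+2$ of them.

Let $m<m'$ be consecutive exceptional levels in $[0,n]$. The real points with $m<\operatorname{Re}\Phi<m'$ form an interval $\mathcal A\subset(0,1)$. It has positive mass and contains no zero of $\Pi$. Hence $\Phi$ is real on $\mathcal A$, with $\Phi'=\rho>0$.

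Consequently no real point is mapped into $\Sigma=(m,m')+\mathrm i(0,\infty)$. The map $\Phi:\Phi^{-1}(\Sigma)\to\Sigma$ is thus proper and has no critical point, so it is a covering. Since $\Sigma$ is simply connected, the local inverse along $\mathcal A$ extends to a map $\psi:\Sigma\to\mathbb H$.

By reflection, $\psi$ is univalent on the full strip $m<\operatorname{Re}u<m'$, and its only real values lie in $\mathcal A$. Different half-strips have disjoint images, because $\Phi\circ\psi$ is the identity.

*Cells.* For $0\le j<n$, the $j$th cell is the set where $\rho>0$ and $j<\operatorname{Re}\Phi<j+1$. It has mass one. Call it *bad* if $(j-1,j+2)$ contains an exceptional level. There are at most $6d+6$ bad cells. The others form at most $2d+1$ *runs* $\psi([a,a+p])$, with $a,p$ integers and at most one run in each strip.

For $u\in[a,a+p]$, the map $\psi$ is univalent on the unit disc about $u$ and omits $0$. Koebe's quarter theorem gives $\psi'(u)\le4\psi(u)$, that is, $\lambda\rho\ge1/4$ on the run. On the run we also have $1\le\mu([\lambda,1])\le M^C\sqrt{1-\lambda}$, whence $\lambda\rho\le M^C$.

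Thus $|f|\le C\log M$ on the runs. By (5), $f$ takes each value at most $2d+1$ times. Its total variation therefore obeys
$$
\sum_{\rm runs}\operatorname{TV}(f)\le Cd\log M. \tag{11}
$$

*Decoupling.* The function $\omega$ maps $\mathbb H$ conformally onto $(0,1)+\mathrm i(0,\infty)$. For the $j$th run put
$$
\varphi_j=\psi_j(a_j+p_j\omega).
$$
These are conformal maps of $\mathbb H$ onto disjoint subsets of $\mathbb H$, and $\varphi_j$ carries $p_j\rho_{\rm as}$ to the restriction of $\mu$ to the run.

Given distinct points $t_{j1},\dots,t_{jp_j}\in(0,1)$, let $\eta_j=\sum_i\delta_{t_{ji}}-p_j\rho_{\rm as}$. Let $\xi_0$ be the sum of the images of the $\eta_j$ under the $\varphi_j$. We claim that
$$
\mathcal W(\xi_0)\le\sum_j\mathcal W(\eta_j)+\sum_{j,i}\log\varphi_j'(t_{ji}). \tag{12}
$$
This is an inequality of Grunsky–Nehari type [16].

To prove it, first spread each atom of $\eta_j$ uniformly over an interval of length $\epsilon$. For the smeared measures, (10) and the conformal invariance of $D$ give
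$$
I(\xi_0)=\sum_j\int U^{\xi_0}\!\circ\varphi_j\,\mathrm d\eta_j\le\sum_jI(\eta_j)^{1/2}D(U^{\xi_0}\!\circ\varphi_j)^{1/2}\le\Big(\sum_jI(\eta_j)\Big)^{1/2}I(\xi_0)^{1/2}.
$$
Hence $I(\xi_0)\le\sum_jI(\eta_j)$. The map $\varphi_j$ changes the self-energy of a smeared atom by $-\log\varphi_j'(t_{ji})+o(1)$. Letting $\epsilon\to0$ proves (12).

*Integration.* Restrict $Z_{\beta,n}(Q)$ to configurations with $p_j$ points in the $j$th run and one point in each bad cell. There $\zeta=0$, and counting the labellings replaces $1/n!$ by $\prod_j1/p_j!$.

Let $\nu$ be the restriction of $\mu$ to a bad cell. On that cell,
$$
\lambda^{\kappa-1}\mathrm d\lambda=e^{(\kappa-1)f-\kappa\log\rho}\,\mathrm d\nu .
$$
Apply Jensen's inequality to the points in the bad cells, drawn independently from these probability measures. Each $\delta_\lambda-\nu$ has mean zero, so the mean of $\mathcal W(\xi)$ is $\mathcal W(\xi_0)-\sum_\nu I(\nu)\le\mathcal W(\xi_0)$. Moreover,
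$$
\int\log\rho\,\mathrm d\nu\le2\log\int\rho^{3/2}\le C\log M.
$$
Using (9) and (12), we obtain
$$
\log Z_{\beta,n}(Q)+\kappa E_n(Q)\ge(\kappa-1)\sum_\nu\int f\,\mathrm d\nu+\sum_j\log\mathcal Z_j-Cd\log M, \tag{13}
$$
where, dropping the index $j$,
$$
\mathcal Z=\frac1{p!}\int_{[0,1]^p}e^{-\kappa\mathcal W(\eta)}\prod_i\Big(\frac{\varphi(t_i)}{\varphi'(t_i)}\Big)^{\kappa-1}\mathrm dt_i .
$$
Since $\rho(\varphi)\varphi'=p\rho_{\rm as}$,
$$
\log\frac{\varphi(t)}{\varphi'(t)}=\log t+f(\varphi(t))-\log\frac p\pi-\frac12\log\frac t{1-t}.
$$
Jensen's inequality in the unperturbed ensemble with $p$ eigenvalues, together with (7), now gives
$$
\log\mathcal Z\ge c_\beta p+(\kappa-1)\Big\langle\sum_if(\varphi(t_i))\Big\rangle-C\log2p .
$$
By (8) and an integration by parts, this average differs from $\int_{\rm run}f\,\mathrm d\mu$ by at most $C\operatorname{TV}(f)$. Inserting this in (13), and using (11) and $n-\sum p_j\le6d+6$, we conclude that
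$$
\delta_{\beta,n}(Q)\ge-Cd\log M. \tag{14}
$$

## Upper bound on the partition function

*The case $\beta=2$.* We use the Szegő inequality [17, Lemma 2.3]. For a Haar unitary matrix $\mathsf U$ of any size and a real continuous function $h$ of mean zero on the circle, it states that
$$
\langle e^{\operatorname{Tr}h(\mathsf U)}\rangle\le\exp\sum_{k\ge1}k|\hat h_k|^2.
$$
Take $h=2U^{\tilde\mu}$, where $\tilde\mu$ is a measure of mass $n$ on the circle with continuous potential. The exponent on the right is then $I(\tilde\mu)$, and the inequality reads
$$
\frac1{n!}\int e^{-\mathcal W}\prod_i\mathrm d\theta_i\le(2\pi)^n.
$$
The Cayley map $x\mapsto(x-\mathrm i)/(x+\mathrm i)=e^{\mathrm i\theta}$ multiplies $|x-y|$ by $\sqrt{\theta'(x)\theta'(y)}$. For a neutral configuration it therefore adds $\sum_i\log\theta'(x_i)$ to $\mathcal W$, which cancels the Jacobian. Take for $\tilde\mu$ the image of $\mu$. Then (9) and $\zeta\ge0$ give
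$$
Z_{2,n}(Q)\le(2\pi)^ne^{-E_n(Q)}, \tag{15}
$$
so $\delta_{2,n}(Q)\le0$. By uniform approximation, (15) holds for every continuous $Q$.

For the other two classes we need an elementary estimate. Let $u=qe^{-Q}$ or $u=qe^{-Q/2}$, with $q$ a polynomial of degree at most $2n$. Markov's inequality, applied on intervals of length $M^{-C}$ where $Q$ varies by at most one, gives $\|u'\|\le M^C\|u\|$. Hence $|u|\ge\|u\|/2$ on an interval of length $M^{-C}$, and
$$
\|u\|+\|u'\|\le M^C\int_0^1|u| . \tag{16}
$$

*The case $\beta=1$.* Given the other eigenvalues, each eigenvalue has a density proportional to $|u|\lambda^{-1/2}$, with $u$ as above. By (16), the probability that some eigenvalue lies in $[0,\epsilon]$ is at most $M^C\sqrt\epsilon$. We may thus choose $\epsilon=M^{-C}$ so that $Z_{1,n}(Q)\le2Z'$, where $Z'$ is the same integral over $[\epsilon,1]^n$.

Let $h$ be $\frac12\log|g|$, truncated below at $0$ and above at $\log B$. Where $\rho>0$ we have $f-h\le(\rho/B)^{1/2}$. For a suitable $B=M^C$ it follows that
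$$
\int h\,\mathrm d\mu\ge\int f\,\mathrm d\mu-1,\qquad D(h)=\tfrac12\deg g\,\log B\le Cd\log M. \tag{17}
$$
The value of $D(h)$ is found by taking $g(z)$ as the integration variable.

Put $\sigma=e^{h-\zeta}/\lambda$ and $L=\int_\epsilon^1\sigma$. Then $\sigma\le1/\lambda+|\Phi'|e^{-\zeta}$. Where $\Pi>0$, the last term equals $\rho$. The set where $\Pi<0$ consists of at most $2d+1$ intervals, on each of which $\zeta$ is monotone and $|\zeta'|=2\pi|\Phi'|$. Therefore
$$
L\le n+\log\frac1\epsilon+\frac{2d+1}{2\pi}. \tag{18}
$$

Change variable to $x=\int_\epsilon^\lambda\sigma\in[0,L]$. Then $Z'$ is the integral of $\det[\phi_i(x_j)]$ over $x_1<\dots<x_n$, where
$$
\phi_i=\lambda^{i-3/2}e^{-Q/2}/\sigma,\qquad i=1,\dots,n.
$$
By Heine's formula, the Gram determinant of the $\phi_i$ in $L^2[0,L]$ is at most $Z_{2,n}(\tilde Q)$, where $\tilde Q=Q-\zeta+h$.

Let $n$ be even. De Bruijn's formula [18] gives
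$$
Z'^2=\det\Big[\iint\operatorname{sgn}(y-x)\phi_i(x)\phi_j(y)\,\mathrm dx\,\mathrm dy\Big].
$$
This is the Gram determinant times the determinant of an $n$-dimensional compression of the operator with kernel $\operatorname{sgn}(y-x)$. That operator has eigenfunctions $e^{\mathrm i\pi kx/L}$, with $k$ odd, and singular values $2L/(\pi|k|)$. The determinant of the compression is at most the product of the $n$ largest singular values:
$$
\frac{(2L/\pi)^n}{((n-1)!!)^2}\le n\Big(\frac{2eL}{\pi n}\Big)^n\le n\Big(\frac{2e}\pi\Big)^ne^{L-n}.
$$
If $n$ is odd, extend the $\phi_i$ by zero and append the indicator of $[L,L+1]$. This changes neither $Z'$ nor the Gram determinant. In both cases (15) gives
$$
Z'^2\le Cn\,(4e)^n\,e^{L-n-E_n(\tilde Q)}. \tag{19}
$$

Finally, $\tilde Q=\ell-2U^\mu+h$. For any $\mu'$ of mass $n$ and finite energy, (10) implies
$$
I(\mu')+\int\tilde Q\,\mathrm d\mu'=E_n(Q)+I(\mu'-\mu)+\int h\,\mathrm d\mu'\ge E_n(Q)+\int h\,\mathrm d\mu-\tfrac14D(h).
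$$
Together with (17)–(19), this proves $\delta_{1,n}(Q)\le Cd\log M$.

*The case $\beta=4$.* We adapt a finite-rank identity of Stojanovic [19], also used in [6]. Consider the space
$$
\{qe^{-Q}:\deg q<2n\}\subset L^2[0,1],
$$
and define operators on it by
$$
(\mathsf Au,v)=\int\lambda(uv'-u'v)\,\mathrm d\lambda,\qquad(\mathsf Bu,v)=\iint\frac{\operatorname{sgn}(y-x)}{\sqrt{xy}}u(x)v(y)\,\mathrm dx\,\mathrm dy .
$$
Their norms are at most $M^C$, by (16). De Bruijn's formulas give
$$
Z_{4,n}(Q)^2=Z_{2,2n}(2Q)\det\mathsf A,\qquad Z_{1,2n}(2Q)^2=Z_{2,2n}(2Q)\det\mathsf B .
$$
Suppose $u=qe^{-Q}$, with $\deg q<2n-d$ and $q(1)=0$. Then $\tilde u=\sqrt\lambda\,(\sqrt\lambda\,u)'$ lies in the space, and integration gives $\mathsf Au=-2\tilde u$ and $\mathsf B\tilde u=2u$. Thus $\mathsf{BA}=-4$ on a subspace of codimension at most $d+1$. Hadamard's inequality yields
$$
Z_{4,n}(Q)\,Z_{1,2n}(2Q)\le4^nM^{Cd}Z_{2,2n}(2Q).
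$$
The minimizer for the potential $2Q$ and mass $2n$ is $2\mu$, and $c_4+2c_1-2c_2=\log8$. In terms of (6), the last inequality is therefore
$$
\delta_{4,n}(Q)\le\delta_{2,2n}(2Q)-\delta_{1,2n}(2Q)+Cd\log M .
$$
By (14) and (15), the right side is at most $Cd\log M$. This completes the proof of Theorem 3.

## Smooth statistics

In this section constants may depend on $r$ and $K$.

*Stability of the density.* Put $\lambda=\sin^2(\theta/2)$ and $\varrho_V=\rho^\star_V/\rho_{\rm as}$, and let $\|\cdot\|_1$ refer to $\mathrm d\theta/\pi$ on $[0,\pi]$. Define $\Lambda$ by $\Lambda\cos k\theta=k\cos k\theta$. The Poisson semigroup $e^{-t\Lambda}$ preserves positivity and contracts $L^1$.

For polynomial $V$, the cosine expansion of the logarithmic kernel gives the following identity in $L^2$:
$$
2\varrho_V=2-\Lambda V+\Lambda\zeta_V,\qquad \varrho_V\ge0,\quad\zeta_V\ge0,\quad\varrho_V\zeta_V=0. \tag{20}
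$$
It implies two bounds that are classical for obstacle problems, the Lewy–Stampacchia inequality and $L^1$ contraction:
$$
\varrho_V\le1+\tfrac12\|\Lambda V\|,\qquad\|\varrho_{V+v}-\varrho_V\|_1\le\tfrac12\|\Lambda v\|. \tag{21}
$$
For the first, note that $\Lambda\zeta=\lim_{t\downarrow0}(\zeta-e^{-t\Lambda}\zeta)/t$ is nonpositive almost everywhere on $\{\zeta=0\}$.

For the second, put $u=\zeta_{V+v}-\zeta_V$. Let $\tau=\operatorname{sgn}u$ where $u\ne0$, and $\tau=\operatorname{sgn}(\varrho_V-\varrho_{V+v})$ elsewhere. Then $\tau(\varrho_V-\varrho_{V+v})=|\varrho_V-\varrho_{V+v}|$. Also $\int\tau\Lambda u\ge0$, because
$$
\int\tau\,(u-e^{-t\Lambda}u)\frac{\mathrm d\theta}\pi\ge\|u\|_1-\|e^{-t\Lambda}u\|_1\ge0.
$$
Integrating the difference of the two equations (20) against $\tau$ proves the claim.

Now let $\|V\|_{C^r}\le K$. For each power of two $k$, Jackson's theorem provides a polynomial $V_k$ of degree at most $k$ with
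$$
\|V-V_k\|\le Ck^{-r},\qquad\|\Lambda(V_{2k}-V_k)\|\le Ck^{1-r}. \tag{22}
$$
The second bound follows from Bernstein's inequality for the conjugate derivative.

Since $r>1$, the functions $\Lambda V_k$ converge uniformly. The densities $\varrho_{V_k}$ are therefore bounded and converge in $L^1$. Their limit is $\varrho_V$, because minimizers converge weakly when potentials converge uniformly. Thus (21) extends to $C^r$, and
$$
S[V]=\int_0^\pi\Big(\varrho_V\log\varrho_V+\varrho_V\log\tan\frac\theta2\Big)\frac{\mathrm d\theta}\pi
$$
is finite and continuous on $C^r$.

Suppose that $\|\Lambda V\|,\|\Lambda v\|\le C$. Truncating both logarithms at $\pm2\log N$ changes $S$ by $O(1/N)$. So (21) gives
$$
N\,|S[V+v]-S[V]|\le CN\|\Lambda v\|\log N+C. \tag{23}
$$
By minimality, $J[V+v]-J[V]$ lies between $\int v\rho^\star_{V+v}$ and $\int v\rho^\star_V$. Hence
$$
\Big|J[V+v]-J[V]-\int v\rho^\star_V\Big|\le\tfrac12\|v\|\,\|\Lambda v\|. \tag{24}
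$$

*Convexity.* The function
$$
F(t)=\log\hat{\mathcal P}_N[V+tv]-\log\hat{\mathcal P}_N[V]+\kappa N^2t\int v\rho^\star_V
$$
is convex and vanishes at $0$. For $T\ge1$, therefore,
$$
|F(1)|,\ |F'(0)|\le T^{-1}\max\big(|F(T)|,|F(-T)|\big). \tag{25}
$$
By (23) and (24), as long as $\|\Lambda V\|,\|t\Lambda v\|\le C$,
$$
\big|F(t)-R_N[V+tv]+R_N[V]\big|\le C\big(N^2t^2\|v\|\|\Lambda v\|+N|t|\|\Lambda v\|\log N+1\big). \tag{26}
$$

Apply this with base potential $V_k$, with $v=V_{2k}-V_k$ and $T=k^r/N$, for $N^{1/r}\le k\le N$. Then $\|Tv\|\le C/N$ and $\|T\Lambda v\|\le Ck/N$. Theorem 3 and (26) give $|F(\pm T)|\le Ck\log N$. Now (25), and (26) at $t=1$, give
$$
|R_N[V_{2k}]-R_N[V_k]|\le CNk^{1-r}\log N+C .
$$
These increments sum to $O(N^{1/r}\log N)$.

At the first power of two $k\ge N^{1/r}$, Theorem 3 gives $|R_N[V_k]|\le CN^{1/r}\log N$. At the first power of two $k>N$, replacing $V_k$ by $V$ changes $\log\hat{\mathcal P}_N$ and $N^2J$ by $O(N^{2-r})$. By (22) and (23), it changes $NS$ by $O(N^{2-r}\log N+1)$. Since $2-r\le1/r$, Theorem 1 follows.

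We record a consequence for the average $\langle\cdot\rangle_V$ in the ensemble (1) reweighted by the exponential in (2). For smooth $\phi$, take $v=\phi/N$ and $T=N^{1/(2r)}$. Theorem 1, (26) and the bound on $F'(0)$ in (25) give
$$
\Big|\Big\langle\sum_i\phi(\lambda_i)\Big\rangle_V-N\int\phi\rho^\star_V\Big|\le C(r,K,\phi)\,N^{1/(2r)}\log N. \tag{27}
$$

## Statistics with a large error

To prove Theorem 2, we place a dilute layer of charge on an otherwise empty interval. We then ripple the potential at a wavelength much shorter than the spacing between the charges in the layer. The continuous density follows the ripple, while the true partition function responds only weakly.

*The construction.* Let $\rho_{\rm b}$ be a smooth probability density, compactly supported in $(0,1)$, that vanishes on an open interval $\mathcal I\subset(0,1)$. Choose smooth functions $\chi,\phi$ with values in $[0,1]$ and compact support in $\mathcal I$, such that $\chi\not\equiv0$ and $\phi=1$ on the support of $\chi$. Put
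$$
X=\int\chi^2,\qquad b=X/1000,\qquad\nu=(\chi\sin k\lambda)',\qquad N^{2/(3r)}\le k\le N^{1/r}.
$$
Below, $N$ is large, and implied constants depend on $\rho_{\rm b},\chi,\phi$ and $r$. For $|t|\le1$ define
$$
\rho_t=\Big(1-\frac{2bk}N\int\phi\Big)\rho_{\rm b}+\frac{2bk}N\phi+\frac{tb}N\nu,\qquad V_t=-2U^{\rho_t}. \tag{28}
$$
Since $|\nu|\le2k$, the function $\rho_t$ is a smooth probability density. The identity
$$
I(\rho)+\int V_t\rho=I(\rho-\rho_t)-I(\rho_t)
$$
shows that $\rho^\star_{V_t}=\rho_t$ and $J[V_t]=-I(\rho_t)-\log4$.

The potential $U^\nu$ is a multiple of the Hilbert transform of $\chi\sin k\lambda$. As the Fourier transform of $\chi$ decays rapidly,
$$
U^\nu=\pi\chi\cos k\lambda+O(k^{-m})\quad\text{in }C^m,\ \text{for every }m. \tag{29}
$$
In particular,
$$
\|V_t+2U^{\rho_{\rm b}}\|_{C^r}=O(k^r/N), \tag{30}
$$
so the potentials $V_t$ stay in a bounded subset of $C^r$.

*Second differences.* Write $\Delta^2H=H[V_1]+H[V_{-1}]-2H[V_0]$. By (29),
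$$
-N^2\Delta^2J=2b^2I(\nu)=\pi b^2kX+O(1). \tag{31}
$$
On the support of $\chi$ we have $N\rho_t=2bk+tb\nu$. For $|x|\le a$,
$$
(a+x)\log(a+x)+(a-x)\log(a-x)-2a\log a\ge x^2/a.
$$
It follows that
$$
N\Delta^2S\ge\frac b{2k}\int\nu^2=\frac{bkX}4+O(1). \tag{32}
$$

We turn to the true transform. Since $N^{1/(2r)}\log N=o(k)$, estimate (27) shows that
$$
\Big\langle\sum_i\phi(\lambda_i)\Big\rangle_{V_t}\le3bk\qquad(|t|\le1).
$$
The function $y=N(V_1-V_0)=-2bU^\nu$ satisfies $|y|\le2\pi b\phi+1/N$, by (29). The derivative of $\log\hat{\mathcal P}_N[V_t]$ in $t$ is $-\kappa\langle\sum_i y(\lambda_i)\rangle_{V_t}$. Hence
$$
|\Delta^2\log\hat{\mathcal P}_N|\le24\pi b^2k+4 .
$$
For $\beta=1,4$ we have $|\kappa-1|\ge\frac12$, so (3), (31) and (32) yield
$$
|\Delta^2R_N|\ge bk\,(X/8-26\pi b)-O(1).
$$

For $\beta=2$ the entropy is absent, and we use the second derivative instead. It equals the variance of $\sum_i y(\lambda_i)$. The reweighted ensemble is determinantal with a projection kernel $\mathsf K$, so this variance is
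$$
\operatorname{Tr}(y^2\mathsf K)-\operatorname{Tr}\big[(\mathsf Ky\mathsf K)^2\big]\le\Big\langle\sum_iy(\lambda_i)^2\Big\rangle_{V_t}\le24\pi^2b^3k+2 .
$$
Comparison with (31) gives
$$
|\Delta^2R_N|\ge\pi b^2k\,(X-24\pi b)-O(1).
$$

Our choice of $b$ makes both brackets positive. In all three classes there is thus $c>0$ such that
$$
\max_{t\in\{-1,0,1\}}|R_N[V_t]|\ge ck. \tag{33}
$$
Taking $k=N^{1/r}$ proves Theorem 2(a).

*A single potential.* We may enlarge $\varepsilon_N$ so that $\varepsilon_N\ge1/\log N$. Choose disjoint open intervals $\mathcal I_1,\mathcal I_2,\dots$ and a smooth, compactly supported initial density vanishing on all of them.

At step $j$, apply (28) to the current density on $\mathcal I_j$, with a large $N=N_j$ and $k=\varepsilon_N^{1/2}N^{1/r}$. By (33) we obtain a smooth potential $V^{(j)}$ with
$$
|R_{N_j}[V^{(j)}]|>\varepsilon_{N_j}N_j^{1/r}.
$$
Its equilibrium density still vanishes on the later intervals. By (30), taking $N_j$ large makes $V^{(j)}$ as close to $V^{(j-1)}$ in $C^r$ as we wish.

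Since $V^{(j)}\in C^\infty$, Theorem 1 also supplies $N_j'>N_j$ with
$$
|R_{N_j'}[V^{(j)}]|<(N_j')^{1/j}.
$$
Each $R_N$ is continuous on $C^r$, so both inequalities persist on a closed ball about $V^{(j)}$. Choose these balls nested, with radii tending to zero, and take $N_{j+1}>N_j'$. The common point of the balls proves Theorem 2(b).

## Conclusions

For symmetric ideal cavities with $\beta=1,2,4$, the logarithmic equivalence of [3] can be sharpened without knowing the phase of the gas. For polynomial statistics, each unit of degree costs at most a logarithm. For $C^r$ statistics with $r>1$, the worst error of the energy–entropy formula on a sufficiently large ball lies between $cN^{1/r}$ and $CN^{1/r}\log N$.

The obstruction already occurs at the edge of the Gaussian region. For the potentials (28) and $0\le s\le1$, the equilibrium density of $sV_t$ is $(1-s)\rho_{\rm as}+s\rho_t$. Hence $J[sV_t]$ is exactly quadratic in $s$, as in the central phase of [3].

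We have not decided whether the logarithm in Theorem 1 is necessary. Our results concern the Laplace transform, and we have not treated the pointwise joint density or other values of $\beta$.

## Appendix

We prove (7) and (8). Selberg's integral is
$$
\int_{[0,1]^p}\prod_{i<j}|t_i-t_j|^{2\kappa}\prod_it_i^{a-1}(1-t_i)^{b-1}\mathrm dt_i=\prod_{j=0}^{p-1}\frac{\Gamma(a+j\kappa)\Gamma(b+j\kappa)\Gamma(1+(j+1)\kappa)}{\Gamma(a+b+(p+j-1)\kappa)\Gamma(1+\kappa)} .
$$
Set $(a,b)=(\kappa,1)$ and use
$$
\log\Gamma(y+\alpha)=y\log y-y+(\alpha-\tfrac12)\log y+\tfrac12\log2\pi+O(1/y),
$$
with $y=\kappa(j+\frac12)$ in the numerator and $y=\kappa(p+j+\frac12)$ in the denominator. Replacing the sums by integrals costs $O(\log2p)$. The terms $y\log y-y$ contribute $-\kappa p^2\log4$. The terms $(\alpha-\frac12)\log y$ contribute $\kappa p(\log(\kappa p)-1)+(\kappa-1)p\log2$. Including the constants and the factor $1/p!$,
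$$
\log Z_{\beta,p}(0)=-\kappa p^2\log4+(\kappa-1)p\log\frac p\pi+p\big[\kappa\log(2\pi\kappa)+1-\kappa-\log\Gamma(1+\kappa)\big]+O(\log2p).
$$
The bracket equals $c_\beta$, which proves the first bound in (7).

Applying $\partial_a-\partial_b$ to the logarithm of Selberg's integral proves the second:
$$
\Big\langle\sum_i\log\frac{t_i}{1-t_i}\Big\rangle=\sum_{j=0}^{p-1}\Big[\frac{\Gamma'}{\Gamma}(\kappa+j\kappa)-\frac{\Gamma'}{\Gamma}(1+j\kappa)\Big]=O(\log2p).
$$

For (8), take first $\beta=2$ and insert the weight $(t/(1-t))^\alpha$, with $|\alpha|\le\frac12$. The covariance of two linear statistics $u,v$ is
$$
\tfrac12\iint(u(x)-u(y))(v(x)-v(y))\,\mathsf K(x,y)^2\,\mathrm dx\,\mathrm dy .
$$
It is nonpositive when $u$ decreases and $v$ increases. Hence the mean number of points in $[0,t]$ is nonincreasing in $\alpha$. At $\alpha=\mp\frac12$ the orthogonal polynomials are Chebyshev polynomials. With $t=\sin^2(\theta/2)$, the mean then equals
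$$
\frac{p\theta}\pi\pm\frac1\pi\sum_{k=0}^{p-1}\frac{\sin(2k+1)\theta}{2k+1}.
$$
The sum is uniformly bounded, so (8) holds at $\alpha=0$.

For the other classes we use two identities of Forrester and Rains [20], with the points listed in increasing order:

- The even-numbered points in the union of two independent samples of (1), with $\beta=1$ and $p$ points each, follow (1) with $\beta=2$.
- The even-numbered points of a sample of (1), with $\beta=1$ and $2p$ points, follow (1) with $\beta=4$.

Keeping the even-numbered points halves the counting function, up to an error of at most $\frac12$. The first identity therefore gives (8) for $\beta=1$, and the second then gives it for $\beta=4$.
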